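\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{prob}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\sch}{\mathsf s}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\hook}{hook}

\title{The threshold for equivariant $\gamma$-positivity of Segre powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $R$ be a standard graded Gorenstein algebra or the Ehrhart ring of a
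Gorenstein polytope, with Hilbert series $h(t)/(1-t)^{d+1}$, where
$d\ge2$ and $s=\deg h\le d$. We prove that the $n$th Segre power of $R$
has a $\gamma$-positive $h$-polynomial whenever $n\ge(1+\varepsilon)s$
and $n$ exceeds a constant depending only on $\varepsilon>0$. The same
holds for the invariants of any group of permutations of the $n$ factors
(even permutations, if $d$ is odd). The threshold $s$ is asymptotically
sharp. If $h$ is itself $\gamma$-positive, then it suffices that $n$
exceed an absolute constant, which we do not compute. For the polynomial
ring in three variables and the full symmetric group, this is the
eventual $\gamma$-positivity of the Eulerian distribution on fixed-point
free involutions, proved by Wang for $n\ge9$.
\end{abstract}

\maketitle

\section{Introduction}

A real polynomial $f$ with $f(t)=t^ef(1/t)$ is \emph{palindromic of
center} $e/2$. It then has a unique expansion
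\[
  f(t)=\sum_{0\le k\le e/2}\gamma_k\,t^k(1+t)^{e-2k},
\]
and we say that $f$ is \emph{$\gamma$-positive} when no $\gamma_k$ is
negative. See \cite{Ath} for a survey.

Let $J_{2n}(t)$ enumerate the fixed-point free involutions in $\Sym_{2n}$
by their number of descents. Guo and Zeng \cite{GZ} found that
$J_4,J_6,J_8,J_{12}$ and $J_{16}$ are not $\gamma$-positive, and
conjectured that there are no further exceptions. Wang proved this by
induction on a recurrence, with a computer check of the initial cases.

\begin{theorem}[Wang \cite{Wang}]\label{thm:wang}
The polynomial $J_{2n}(t)$ is $\gamma$-positive whenever $n\ge9$.
\end{theorem}

The purpose of this paper is to identify the general phenomenon behind
this delayed positivity. We start from the identity
\begin{equation}\label{eq:J}
  \frac{J_{2n}(t)}{(1-t)^{2n+1}}
  =t\sum_{m\ge0}\binom{\binom{m+2}{2}+n-1}{n}t^m
\end{equation}
of \cite{DF,GR}; see \cite[(2.2)]{GZ}. The $n$th \emph{Segre power} of a
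graded $\CC$-algebra $R=\bigoplus_mR_m$ is
$R^{\#n}=\bigoplus_m R_m^{\otimes n}$, and $\Sym_n$ acts on it by permuting
the factors. The sum in \eqref{eq:J} is the Hilbert series of the ring of
invariants when $R=\CC[x_0,x_1,x_2]$. It is therefore natural to vary both
the algebra and the representation.

Call a pair $(h,d)$ \emph{admissible} if $d\ge2$ is an integer and
$h(t)=\sum_{i=0}^sh_it^i$ has nonnegative integer coefficients with
$h_0=1$, $h_i=h_{s-i}$ and $s\le d$. Put
\[
  p(m)=\sum_{i=0}^sh_i\binom{m+d-i}{d},
  \qquad\text{so that}\qquad
  \sum_{m\ge0}p(m)t^m=\frac{h(t)}{(1-t)^{d+1}}.
\]
The Ehrhart series of every Gorenstein lattice polytope of dimension
$d\ge2$ has this form, and Segre powers then correspond to Cartesian
powers. So does the Hilbert series of every standard graded Gorenstein
algebra with Krull dimension $d+1\ge3$ and negative $a$-invariant.

Suppose that $\dim R_m=p(m)$. By Schur--Weyl duality and the hook-content
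formula \cite[Corollary 7.21.4]{EC2}, the irreducible representation
$S^\lambda$ of $\Sym_n$ occurs in $R_m^{\otimes n}$ with multiplicity
\begin{equation}\label{eq:hook}
  p_\lambda(m)=\sch_\lambda(1^{p(m)})
  =\prod_{u\in\lambda}\frac{p(m)+c(u)}{\hook(u)},
\end{equation}
where $\sch_\lambda$ is the Schur function and $c(u)$ is the content of the
cell $u$. Define
\[
  H_\lambda(t)=(1-t)^{dn+1}\sum_{m\ge0}p_\lambda(m)t^m,
  \qquad
  \widetilde H_\lambda=
  \begin{cases}
    H_\lambda&\text{if $d$ is even},\\
    H_\lambda+H_{\lambda'}&\text{if $d$ is odd},
  \end{cases}
\]
where $\lambda'$ is the conjugate partition. All the $\widetilde H_\lambda$
with $\lambda\vdash n$ are palindromic of center $(dn-d+s)/2$. We say that
the $n$th power of $(h,d)$ is \emph{equivariantly $\gamma$-positive} if
they are all $\gamma$-positive. This notion is in the spirit of the
equivariant Gal phenomenon of Shareshian and Wachs \cite{SW}.

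Our main theorem, proved in Section \ref{sec:main}, says that every
admissible pair acquires this property. The number of factors required
depends neither on the dimension nor on the size of the coefficients.

\begin{theorem}\label{thm:main}
For each $\varepsilon>0$ there is a constant $n_\varepsilon$ with the
following property. If $(h,d)$ is admissible, $s=\deg h$, and
$n\ge\max\{n_\varepsilon,(1+\varepsilon)s\}$, then the $n$th power of
$(h,d)$ is equivariantly $\gamma$-positive.
\end{theorem}

For a subgroup $W\le\Sym_n$, the $h$-polynomial of the invariant ring
$(R^{\#n})^W$ is $\sum_\lambda\dim(S^\lambda)^W\,H_\lambda$. If $W$ consists
of even permutations, then $\lambda$ and $\lambda'$ have the same
coefficient in this sum. This gives the following consequence.

\begin{corollary}\label{cor:groups}
Let $(h,d)$ and $n$ be as in Theorem \ref{thm:main}, and let $R$ have
Hilbert series $h(t)/(1-t)^{d+1}$. Then $(R^{\#n})^W$ has a
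$\gamma$-positive $h$-polynomial for every $W\le\Sym_n$ if $d$ is even, and
for every subgroup $W$ of the alternating group if $d$ is odd.
\end{corollary}

In Section \ref{sec:sharp} we show that the bound is asymptotically best
possible, already for the trivial group.

\begin{theorem}\label{thm:sharp}
Let $\varepsilon>0$. For every sufficiently large $s$ there are an integer
$n\ge(1-\varepsilon)s$ and an admissible pair $(h,d)$ with $\deg h=s$ such
that $(1-t)^{dn+1}\sum_mp(m)^nt^m$ is not $\gamma$-positive. The pair can
be chosen to come from a Gorenstein polytope, and it can also be chosen to
come from a standard graded Gorenstein algebra.
\end{theorem}

Thus the least exponent from which on all admissible pairs of degree $s$
have equivariantly $\gamma$-positive powers is $s+o(s)$. When $h$ is
$\gamma$-positive to begin with, as it is in Theorem \ref{thm:wang}, the
dependence on $s$ disappears.

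\begin{theorem}\label{thm:absolute}
There is an absolute constant $n_0$ such that, for every admissible pair
$(h,d)$ with $h$ $\gamma$-positive and every $n\ge n_0$, the $n$th power of
$(h,d)$ is equivariantly $\gamma$-positive.
\end{theorem}

For instance, let $\tau$ be a rectangular partition with $d\ge2$ cells and
$r$ rows. The polynomial $p(m)=\sch_\tau(1^{m+r})$ counts plane partitions
of shape $\tau$ with entries at most $m$. Its pair $(h,d)$ is admissible,
and $h$ is $\gamma$-positive by Br\"and\'en's theorem on graded posets
\cite{Bra}. Theorem \ref{thm:absolute} and
\cite[Proposition 7.19.12]{EC2} then give a statement about descents.

\begin{corollary}\label{cor:plethysm}
Let $\tau$ be a nonempty rectangle of even size, and let
$|\lambda|\ge n_0$. Then the descent polynomial
\[
  \sum_\nu\langle\sch_\lambda[\sch_\tau],\sch_\nu\rangle
  \sum_{T\in\mathrm{SYT}(\nu)}t^{\des(T)}
\]
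of the plethysm $\sch_\lambda[\sch_\tau]$ is $\gamma$-positive.
\end{corollary}

The choice $\lambda=(n)$, $\tau=(1,1)$ gives $J_{2n}(t)$. We do not compute
$n_\varepsilon$ or $n_0$, so our results do not recover Wang's value $9$.
The restriction $d\ge2$ cannot be dropped: for $h=1$ and $d=1$ one has
$\widetilde H_{(n)}=1+t^{n-1}$.

Earlier work on Segre products has mostly concerned properties that are
\emph{preserved}. Wagner \cite{Wag} proved that real-rootedness of the
$h$-polynomial is one of them. Br\"and\'en, Ferroni and Jochemko
\cite[Theorem 1.3]{BFJ} deduced the same for $\gamma$-positivity, when the
factors have equal $d-s$. This settles the trivial group for
$\gamma$-positive $h$ and all $n$. It does not extend to invariants, as the
exceptions in Theorem \ref{thm:wang} show. Further results of this kind
appear in \cite{CX,LM}. Fischer and Kubitzke \cite{FK} conjectured that
high Segre powers \emph{create} real-rootedness, but \cite{BFJ} showed that
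they need not even create log-concavity. Theorem \ref{thm:main} is a
positive substitute in the Gorenstein case. It can be compared with the
theorems of Brenti--Welker \cite{BW}, Beck--Stapledon \cite{BS} and
Jochemko \cite{Joc} on high Veronese subalgebras. It also differs from the
theorem of Liu and Tang \cite{LT} on Gorenstein polytopes, which rests on
Choi's proof of Gal's conjecture, in that no flag triangulation is assumed.

The proof has two parts. Section \ref{sec:low} treats the coefficients
$\gamma_k$ with $k\le\delta dn$, for a small absolute constant $\delta$, by
a bootstrapping argument on finite differences. Section \ref{sec:high}
treats the remaining coefficients by a general criterion on the zeros of
the Hilbert polynomial. It uses the classical saddle point method
\cite[Chapter VIII]{FS}. A similar division into an edge and a bulk occurs
in the work of Odlyzko and Richmond \cite{OR} on ordinary powers of
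polynomials.

\section{Proof of the nonnegativity of the low $\gamma$-coefficients}
\label{sec:low}

We first fix notation. Let $\alpha\in\frac12\ZZ$ be positive. A real
polynomial $P$ of degree $D$ is \emph{$\alpha$-symmetric} if
$P(-x)=(-1)^DP(x)$ and $P(x)=0$ for all $x\in\alpha+\ZZ$ with $|x|<\alpha$.
By the standard reciprocity law (see \cite[Lemma 3.1]{BFJ}), this is
equivalent to the existence of an expansion
\begin{equation}\label{eq:gamma}
  \sum_{m\ge0}P(m+\alpha)t^m
  =\frac{\sum_k\gamma_k(P)\,t^k(1+t)^{N_k}}{(1-t)^{D+1}},
  \qquad N_k=D+1-2\alpha-2k.
\end{equation}
Here and below, $k$ ranges over the integers with $k\ge0$ and $N_k\ge0$.

For an admissible pair we always take
\[
  \alpha=(d+1-s)/2,\qquad D=dn.
\]
Then $p(x-\alpha)$ is $\alpha$-symmetric. Conjugating $\lambda$ preserves
its hook lengths and negates its contents, one of which is zero. So by
\eqref{eq:hook}, the polynomial $p_\lambda(x-\alpha)$ is $\alpha$-symmetric
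for even $d$, and $(p_\lambda+p_{\lambda'})(x-\alpha)$ is
$\alpha$-symmetric for odd $d$. This proves that $\widetilde H_\lambda$ is
palindromic, with the center stated above.

The goal of this section is the following proposition.

\begin{proposition}\label{prop:diff}
For every real $\theta\ge1$ there are $\delta>0$ and $n_1$, depending only
on $\theta$, such that for every admissible pair, every $n\ge n_1$ and
every $\lambda\vdash n$, the series
\[
  (1-t)^{\lfloor\theta dn\rfloor}\sum_{m\ge0}p_\lambda(m)t^m
\]
has nonnegative coefficients in all degrees at most $\delta dn$.
\end{proposition}

Division by $1-t$ preserves this property, so the exponent may always be
lowered. In particular, the case $\theta=1$ follows from the next lemma,
which is a standard Cohen--Macaulay argument.

\begin{lemma}\label{lem:CM}
Each $H_\lambda$ has nonnegative coefficients.
\end{lemma}

\begin{proof}
Let $\mathcal E=\bigoplus_i\mathcal O(-i)^{\oplus h_i}$ on $\PP^d$. Since
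$s\le d$, the twist $\mathcal E(m)$ has cohomology only in degree $0$ if
$m\ge0$, where it has dimension $p(m)$, and only in degree $d$ if $m<0$. By
the K\"unneth formula, $\mathcal E^{\boxtimes n}(m,\dots,m)$ has no
cohomology in degrees strictly between $0$ and $dn$.

The sections $\ell^{\otimes n}$ of the ample bundle $\mathcal O(1,\dots,1)$,
with $\ell$ a linear form, are $\Sym_n$-invariant and have no common zero.
Thus $dn+1$ general invariant sections define a finite, flat,
$\Sym_n$-invariant map $f\colon(\PP^d)^n\to\PP^{dn}$. The vector bundle
$\operatorname{Hom}_{\Sym_n}(S^\lambda,f_*\mathcal E^{\boxtimes n})$ is a
direct summand of $f_*\mathcal E^{\boxtimes n}$, so none of its twists has
intermediate cohomology. By Horrocks' criterion
\cite[Theorem I.2.3.1]{OSS}, it is a sum
$\bigoplus_j\mathcal O(-j)^{\oplus b_j}$. Its $m$th twist has
$p_\lambda(m)$ independent sections for $m\ge0$ and none for $m<0$. Hence
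$H_\lambda=\sum_jb_jt^j$.
\end{proof}

To increase $\theta$, we will produce many factors $1+\Lambda t$ and then
trade them for factors $1-t$ by means of the following lemma.

\begin{lemma}\label{lem:trade}
Let $\Lambda\ge\frac12$, and let $L\ge1$ and $A$ be integers with
$0\le A\le\frac9{10}\Lambda L$. Then $(1+\Lambda t)^L(1-t)^A$ has positive
coefficients in all degrees at most $L/1260$.
\end{lemma}

\begin{proof}
Logarithmic differentiation shows that the coefficients $f_j$ satisfy
\[
  (j+1)f_{j+1}=\bigl(\Lambda L-A-(\Lambda-1)j\bigr)f_j
  -\Lambda(L+A-j+1)f_{j-1}.
\]
We show by induction that $jf_j\ge\frac1{20}\Lambda Lf_{j-1}>0$. This is
clear for $j=1$. If it holds for some $j\le L/1260$, then
\[
  (j+1)f_{j+1}\ge
  \Bigl(\frac{\Lambda L}{10}-\Lambda j-20(1+\Lambda)j\Bigr)f_j
  \ge\Lambda\Bigl(\frac L{10}-63j\Bigr)f_j\ge\frac{\Lambda L}{20}f_j,
\]
where we used $1+\Lambda\le3\Lambda$.
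\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diff}]
It is enough to deduce the statement for $1.05\,\theta$ from the statement
for $\theta$. Set
\[
  \mu=\tfrac32\theta,\quad \Lambda=\mu-1,\quad Y=1+\Lambda t,\quad
  n'=\lceil4n/5\rceil,\quad E=\lfloor\theta dn'\rfloor,\quad
  K=\lfloor\delta'dn\rfloor.
\]
We take $\delta'>0$ small and $n$ large, in terms of $\theta$ only. Since
$E\ge\frac8{15}\mu dn-1$, we may assume that
\begin{equation}\label{eq:room}
  E-\mu(K+d)\ge\tfrac12\mu dn.
\end{equation}
All series are now taken modulo $t^{K+1}$. For $e\ge0$, let $\mathcal C_e$
be the cone of nonnegative linear combinations of the series
\[
  [j,L]_e=\frac{t^jY^L}{(1-t)^{E+e}},
  \qquad 0\le j\le K,\quad \max\{0,e-2j\}\le L\le e.
\]
Choose a partition of $n'$ contained in $\lambda$, and enlarge it to
$\lambda$ one cell at a time. We claim that each partition $\nu$ in this
chain satisfies
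\begin{equation}\label{eq:cone}
  \sum_mp_\nu(m)t^m\in\mathcal C_{d(|\nu|-n')}.
\end{equation}
For $|\nu|=n'$, this is the statement for $\theta$. Adding a cell of
content $c$ multiplies the $m$th coefficient by $p(m)+c$, up to a positive
constant. We examine the two summands in turn.

\medskip\noindent
\underline{Multiplication by $p(m)$.}
Multiplying the $m$th coefficient by $m+b$ is the operator
$t\frac{d}{dt}+b$. Using $1-t=Y-\mu t$ and $\Lambda(1-t)=\mu-Y$, we find
that it sends $[j,L]_e$ to
\begin{equation}\label{eq:moves}
\begin{split}
  (j+b)\,[j,L+1]_{e+1}
  &+\bigl(E+e-L-\mu(j+b)\bigr)\,[j+1,L]_{e+1}\\
  &+\mu L\,[j+1,L-1]_{e+1}.
\end{split}
\end{equation}
We regard these terms as three weighted moves. A move of nonzero weight
leads to a generator of $\mathcal C_{e+1}$ or to a multiple of $t^{K+1}$.
The third weight is nonnegative. For $b\le d$, the second is at least
$\frac12\mu dn$ by \eqref{eq:room}.

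To multiply by $\binom{m+d-i}{d}$, apply \eqref{eq:moves} with
$b=d-i,d-i-1,\dots,1-i$ in this order, and divide by $d!$. The quantity
$j+b$ is nonnegative at the start. It drops by one after a move of the
first kind, whose weight is $j+b$, and is unchanged after the other moves.
So it stays nonnegative along every sequence of moves of nonzero weight.
Thus multiplication by $p(m)$ sends $[j,L]_e$ to a nonnegative combination
of generators of $\mathcal C_{e+d}$.

In this combination, $[j,L+d]_{e+d}$ has coefficient $p(j)$. Now let
$1\le l\le d$ and $j+l\le K$. Take $i=0$, for which $h_0=1$, and consider
the $\binom dl$ sequences with $d-l$ moves of the first kind and $l$ of the
second. In each of them, the weights of the first kind have product
$(j+d)(j+d-1)\cdots(j+l+1)\ge d!/l!$. The coefficient of
$[j+l,L+d-l]_{e+d}$ is therefore at least
\begin{equation}\label{eq:supply}
  \binom dl\mu^l\,\frac{(dn/2)^l}{l!}\ge\binom dl\mu^l\,n.
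\end{equation}
The last inequality holds for $l=1$ because $d\ge2$, and $(dn/2)^l/l!$ is
nondecreasing for $l\le d$.

\medskip\noindent
\underline{Multiplication by $c$.}
Expanding $(1-t)^d=(Y-\mu t)^d$ gives
\[
  c\,[j,L]_e=c\sum_{l=0}^d\binom dl(-\mu)^l\,[j+l,L+d-l]_{e+d}.
\]
Since $|c|\le n$, the terms with $l\ge1$ are absorbed by
\eqref{eq:supply}. It remains to see that $p(j)+c\ge0$ for each $j$ that
occurs in a nonnegative expansion of $\sum_mp_\nu(m)t^m$. If $j_0$ is the
least such $j$, then $p_\nu(j_0)>0$, so $p(j_0)$ is at least the number of
rows of $\nu$. That number is at least $-c$, and $p$ is nondecreasing on
the nonnegative integers. This proves \eqref{eq:cone}.

\medskip
Finally, put $e=d(n-n')$, $L_0=e-2K$ and
$A=\lfloor\frac9{10}\Lambda L_0\rfloor$. The numerator of each generator of
$\mathcal C_e$ is $Y^{L_0}$ times a polynomial with nonnegative
coefficients. We may assume that $K\le L_0/1260$. By \eqref{eq:cone} and
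Lemma \ref{lem:trade}, the series $(1-t)^{E+e+A}\sum_mp_\lambda(m)t^m$ has
nonnegative coefficients up to degree $K$. As $\delta'\to0$ and
$n\to\infty$, uniformly in $d$,
\[
  \frac{E+e+A}{dn}\longrightarrow
  \frac45\theta+\frac15+\frac9{50}\Lambda=1.07\,\theta+0.02.
\]
Hence $E+e+A\ge1.05\,\theta dn$ for small $\delta'$ and large $n$.
\end{proof}

\begin{corollary}\label{cor:low}
There are absolute constants $\delta>0$ and $n_1$ such that, for every
admissible pair, every $n\ge n_1$ and every $\lambda\vdash n$, the
coefficients $\gamma_k$ of $\widetilde H_\lambda$ with $k\le\delta dn$ are
nonnegative.
\end{corollary}

\begin{proof}
The coefficient of $t^l$ in $(1-t)(1+t)^{2l-1}$ is $1$ for $l=0$ and $0$
for $l\ge1$. Thus \eqref{eq:gamma} can be inverted as
\[
  \gamma_k(P)=[t^k]\,\frac{(1-t)^{D+N_k+3}}{(1-t^2)^{N_k+1}}
  \sum_{m\ge0}P(m+\alpha)t^m.
\]
Since $N_k\le D$, Proposition \ref{prop:diff} with $\theta=3$ completes the
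proof.
\end{proof}

\section{Proof of the positivity of the high $\gamma$-coefficients}
\label{sec:high}

Throughout this section, $P$ runs through a sequence of monic
$\alpha$-symmetric polynomials whose degrees $D$ tend to infinity. The
number $\alpha$ may vary with $P$. Limits and the word ``eventually'' refer
to this sequence, $\kappa$ denotes various positive constants, and
$i=\sqrt{-1}$. Put
\[
  Q(z)=(z/D)^DP(D/z).
\]
This is an even real polynomial with $Q(0)=1$. We consider two conditions.
\begin{enumerate}
\item[(A)] There are positive numbers $\eta\to0$ with
  $|P(x)|\le(|x|+\eta D)^D$ for all $x\in\CC$. Equivalently,
  $|Q(z)|\le(1+\eta|z|)^D$ for all $z\in\CC$.
\item[(B)] For some fixed $b>\pi$, each compact subset of the strip
  $|\im z|<b$ eventually contains no zero of $Q$.
\end{enumerate}
For example, both hold if all zeros of $P$ have modulus $o(D)$.

\begin{theorem}\label{thm:criterion}
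Assume \textup{(A)} and \textup{(B)}, and fix $\delta>0$. Then eventually
$\gamma_k(P)>0$ for all $k\ge\delta D$ with $N_k\ge0$.
\end{theorem}

We say that a sequence of analytic functions $F$ is \emph{flat} at $z_0$
if $D^{-1}\log|F|\to0$ uniformly on a fixed neighborhood of $z_0$. In that
case $F$ eventually has no zeros there. The functions $D^{-1}\log|F|$ are
then harmonic, so $F'/F=o(D)$ uniformly on a smaller neighborhood.

Write $P(x)=\sum_ja_jx^{D-j}$, and define the even real polynomial
\begin{equation}\label{eq:G}
  G(z)=\sum_j\frac{(D-j)!}{D!}\,a_jz^j
  =\frac{D^{D+1}}{D!}\int_0^\infty Q(z/y)\,(ye^{-y})^D\,dy.
\end{equation}

\begin{lemma}\label{lem:G}
Assume \textup{(A)}. Then $|G(z)|\le e^{\eta D|z|}$ for all $z$. If $Q$ is
flat at $z_0$, then so is $G$. If moreover $z_0^2$ is real, then
$G(z_0)/Q(z_0)$ is eventually positive.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:G} has modulus at most $(y+\eta|z|)^De^{-Dy}$.
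Shifting $y$ by $\eta|z|$ gives the first claim. It also shows that, for
bounded $z$ and fixed $\rho>0$, the range $|y-1|\ge\rho$ contributes
$O(e^{-\kappa D})$ to $G(z)$.

Suppose that $Q$ is flat at $z_0$, and take $\rho$ small. All the estimates
below are uniform for $z$ near $z_0$. On the disc $|y-1|\le2\rho$, the
integrand is $Q(z)e^{Df(y)}$, where $f$ is analytic, $f(1)=-1$, and
$f(y)\to\log y-y$ uniformly. By Hurwitz's theorem, $f$ has a unique
critical point $y_*$ near $1$, and
\[
  y_*\to1,\qquad f(y_*)\to-1,\qquad f''(y_*)\to-1.
\]
Replace the segment $[1-\rho,1+\rho]$ by $[y_*-\rho,y_*+\rho]$ and two
short connecting segments. On the latter, $\re f\le-1-\kappa$. On the
former, $\re f''\le-\frac12$, so
$\re(f(y_*+\xi)-f(y_*))\le-\xi^2/4$. Rescaling $\xi$ by $\sqrt D$ and using
dominated convergence and Stirling's formula, we obtain
\[
  G(z)=Q(z)\,e^{D(f(y_*)+1)}(1+o(1))+O(e^{-\kappa D}).
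\]
The first term has modulus $e^{o(D)}$, so $G$ is flat at $z_0$. If $z^2$ is
real, then $f$ is real on the real axis. Hence $y_*$ and $f(y_*)$ are real,
and the last claim follows.
\end{proof}

We collect the $\gamma$-coefficients in the polynomial
\[
  \Gamma(w)=\frac1{D!}\sum_k\gamma_k(P)\,(2w)^{N_k}.
\]
Write $w=\cosh v$ with $|\im v|<\pi$, and set
\[
  \varphi(w)=\frac{\sinh v}{v},\qquad M(w)=G(2v)\,\varphi(w)^{D+1}.
\]
These expressions are even in $v$, so they are analytic functions of $w$ on
$\CC\setminus(-\infty,-1]$. They are real for real $w$, and $\varphi$ has
no zeros. The half-plane $\re w\ge0$ corresponds to $|\im v|\le\pi/2$. At
$w=0$ we take $v=\pi i/2$, and find that
$\varphi(0)=\varphi'(0)/\varphi(0)=2/\pi$.

\begin{lemma}\label{lem:main-term}
Assume \textup{(A)}, and let $V=\min_{l\in\ZZ\setminus\{0\}}|v+\pi il|$.
\begin{enumerate}
\item[(a)] Uniformly on bounded subsets of the half-plane $\re w\ge0$,
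\[
  |\Gamma(w)-M(w)|\le e^{o(D)}\bigl(|\varphi(w)|\,|v|/V\bigr)^{D+1}.
\]
\item[(b)] Uniformly on a fixed disc about $0$,
\[
  \Gamma(w)=M(w)+(-1)^{N_0}M(-w)+O(4^{-D}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=(-1)^{2\alpha}$. The partial fraction expansions of
$\coth(z/2)$ and $1/\sinh(z/2)$ and their derivatives give
\[
  \sum_{x\in\alpha+\ZZ,\ x>0}x^je^{-zx}
  =j!\sum_{l\in\ZZ}\frac{\sigma^l}{(z+2\pi il)^{j+1}}
  \qquad(\re z>0,\ j\ge0),
\]
with symmetric summation over $l$. The only exception is $j=0$ with
$\alpha\in\ZZ$, which we do not need, since then $P(0)=0$. Multiply
\eqref{eq:gamma} by $t^\alpha$ and put $t=e^{-2v}$. With $v_l=v+\pi il$,
the result is
\begin{equation}\label{eq:poisson}
  \Gamma(\cosh v)=\sum_{l\in\ZZ}\sigma^l\,G(2v_l)
  \Bigl(\frac{\sinh v}{v_l}\Bigr)^{D+1}.
\end{equation}
This extends to all $v$ by analytic continuation. The term $l=0$ is $M(w)$.

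Let $v$ be bounded, with $|\im v|\le3\pi/4$. Let $S$ be
$\ZZ\setminus\{0\}$ or $\ZZ\setminus\{0,-1\}$, and put
$V_S=\min_{l\in S}|v_l|$. Then $V_S$ is bounded and $|v_l|\ge\pi|l|/4$. It
follows that
\[
  \sum_{l\in S}\sigma^lv_l^{-j}=O(V_S^{-j})
  \qquad\text{uniformly for $j\ge1$}.
\]
Indeed, for $j\ge2$ we use $|v_l|^{-j}\le V_S^{2-j}|v_l|^{-2}$, and for
$j=1$ we pair $l$ with $-l$. By Lemma \ref{lem:G} and Cauchy's inequality
on $|z|=4V_S$, the coefficients $g_j$ of $G$ satisfy
$\sum_j|g_j|(2V_S)^j\le2e^{4\eta DV_S}$. Expanding $G$, we conclude that
the terms of \eqref{eq:poisson} with $l\in S$ have a sum of modulus at most
\[
  e^{o(D)}\bigl(|\sinh v|/V_S\bigr)^{D+1}.
\]
The first choice of $S$ gives (a). For the second choice,
$|\sinh v|/V_S$ equals $2/(3\pi)<\frac14$ at $v=\pi i/2$. To identify the
term $l=-1$, put $v'=\pi i-v=-v_{-1}$. Then $\cosh v'=-w$ and
$\sinh v'=\sinh v$, so this term is
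$\sigma(-1)^{D+1}M(-w)=(-1)^{N_0}M(-w)$. This gives (b).
\end{proof}

The last few $\gamma$-coefficients are governed by a single value of $Q$.

\begin{lemma}\label{lem:top}
Assume \textup{(A)}, and suppose that $Q$ is flat at $\pi i$. If $k$ is
chosen so that $N_k$ stays bounded, then $\gamma_k(P)/Q(\pi i)$ is
eventually positive.
\end{lemma}

\begin{proof}
We may assume that $N=N_k$ is constant; note that $N\equiv N_0\pmod 2$. By
Lemma \ref{lem:G}, the number $M(0)=G(\pi i)(2/\pi)^{D+1}$ has the sign of
$Q(\pi i)$ and modulus $(2/\pi)^De^{o(D)}$. The same lemma shows that
$M'/(DM)\to\varphi'/\varphi$ near $0$. Hence Lemma \ref{lem:main-term}(b)
gives
\[
  \frac{\Gamma(w/D)}{M(0)}\longrightarrow e^{2w/\pi}+(-1)^Ne^{-2w/\pi}
\]
locally uniformly. The coefficient of $w^N$ in the limit is positive.
\end{proof}

For the other coefficients we need some properties of
\[
  \omega(w)=\frac{w\varphi'(w)}{\varphi(w)}
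  =\coth v\,\Bigl(\coth v-\frac1v\Bigr).
\]

\begin{lemma}\label{lem:omega}
The function $\omega$ maps $[0,\infty)$ onto $[0,1)$ with positive
derivative. For $r>0$, the modulus $|\varphi(re^{i\phi})|$ is strictly
decreasing in $\phi\in[0,\pi/2]$.
\end{lemma}

\begin{proof}
The function $\omega$ is analytic on the closed first quadrant, is real on
$[0,\infty)$, and tends to $1$ at infinity. On the positive imaginary axis
we have $v=\xi+\pi i/2$ with $\xi>0$, and
$\im\omega=\frac\pi2|v|^{-2}\tanh\xi>0$. By the maximum principle,
$\im\omega>0$ in the open quadrant. Hopf's lemma then gives $\omega'(r)>0$
for $r>0$. Also $\omega(0)=0$ and $\omega'(0)=2/\pi$. Finally,
$\frac{\partial}{\partial\phi}\log|\varphi(re^{i\phi})|
=-\im\omega(re^{i\phi})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Consider an open rectangle that contains $0$ and whose closure lies in the
strip of (B). On it, $D^{-1}\log|Q|$ is eventually harmonic, is at most
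$O(\eta)$, and vanishes at $0$. By Harnack's inequality, $Q$ is flat at
every point of the strip, and by Lemma \ref{lem:G} so is $G$. Therefore,
uniformly near each point of the closed half-plane $\re w\ge0$,
\begin{equation}\label{eq:conv}
  \frac1D\log|M|\to\log|\varphi|,\qquad
  \omega_D(w):=\frac{wM'(w)}{DM(w)}\to\omega(w).
\end{equation}
Since $M(1)=1$, the function $M$ is eventually positive on each compact
subset of $[0,\infty)$. Likewise $Q(\pi i)>0$ eventually, because $Q$ is
real and nonzero on the segment from $0$ to $\pi i$.

Suppose that the theorem fails. After passing to a subsequence, we have
indices $k\ge\delta D$ with $\gamma_k(P)\le0$. Put $N=N_k$. By Lemma
\ref{lem:top}, $N\to\infty$. We may assume that $N/D$ converges. Its limit
is at most $1-2\delta$, so it equals $\omega(r_0)$ for a unique $r_0\ge0$.
As $\omega'(r_0)>0$ and $\omega_D(0)=0$, there are positive numbers
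$r\to r_0$ with $\omega_D(r)=N/D$. Put $B=Dr$. Then $B=O(D)$, and
$B\to\infty$, since $B\sim\pi N/2$ when $r_0=0$.

All exponents in $\Gamma$ have the parity of $N$, so
\begin{equation}\label{eq:cauchy}
  [w^N]\,\Gamma(w)=\frac1{\pi r^N}\int_{-\pi/2}^{\pi/2}
  \Gamma(re^{i\phi})e^{-iN\phi}\,d\phi.
\end{equation}
The logarithmic derivative of $M(re^{i\phi})e^{-iN\phi}$ with respect to
$\phi$ is $iD(\omega_D(re^{i\phi})-\omega_D(r))$. Integrating it gives
\begin{equation}\label{eq:taylor}
  \log\frac{M(re^{i\phi})e^{-iN\phi}}{M(r)}
  =-\tfrac12B\,\omega_D'(r)\,\phi^2+O(B|\phi|^3).
\end{equation}
We claim that, for $w=re^{i\phi}$ with $|\phi|\le\pi/2$,
\begin{equation}\label{eq:claims}
  |M(w)|\le M(r)\,e^{-\kappa B\phi^2},\qquad
  \Gamma(w)-M(w)=O\bigl(M(r)\,e^{-\kappa B}\bigr).
\end{equation}

\medskip\noindent
\underline{Case 1:} $r_0>0$.
The first bound follows from \eqref{eq:taylor} for small $|\phi|$, and from
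\eqref{eq:conv} and Lemma \ref{lem:omega} for the remaining $\phi$. For the
second, note that $|v|\le V$ when $\re w\ge0$, with strict inequality when
$\re w>0$. By Lemma \ref{lem:omega}, the continuous function
$|\varphi(w)|\,|v|/V$ is thus strictly less than $\varphi(r_0)$ on the
closed right half of the circle $|w|=r_0$. Since
$M(r)=\varphi(r_0)^De^{o(D)}$, the bound follows from Lemma
\ref{lem:main-term}(a).

\medskip\noindent
\underline{Case 2:} $r_0=0$.
The functions $\omega_D$ have real Taylor coefficients and are uniformly
bounded on a fixed disc about $0$. Since $|\sin j\phi|\le j|\sin\phi|$, it
follows that
\[
  \frac{\partial}{\partial\phi}\log|M(re^{i\phi})|
  =-D\im\omega_D(re^{i\phi})=-\Bigl(\frac2\pi+o(1)\Bigr)B\sin\phi
\]
uniformly in $\phi$. So the first bound holds on the whole circle
$|\phi|\le\pi$. In particular $|M(-w)|\le M(r)e^{-\kappa B}$ for
$|\phi|\le\pi/2$. Since $M(r)=(2/\pi)^De^{o(D)}$, the second bound follows
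from Lemma \ref{lem:main-term}(b).

\medskip
Now rescale $\phi$ by $\sqrt B$. By \eqref{eq:taylor}, \eqref{eq:claims}
and dominated convergence, the integral in \eqref{eq:cauchy} is asymptotic
to $M(r)\sqrt{2\pi/(\omega'(r_0)B)}$. Hence $\gamma_k(P)>0$ eventually,
which is a contradiction.
\end{proof}

\section{Proof of the $\gamma$-positivity of high powers}
\label{sec:main}

We now combine the two ranges to prove Theorems \ref{thm:main} and
\ref{thm:absolute}. We again work along a sequence, in which $n\to\infty$,
while $d\ge2$ may vary arbitrarily and $D=dn$. The next lemma shows that
the contents in \eqref{eq:hook} do not affect conditions (A) and (B).

\begin{lemma}\label{lem:contents}
Let $q_1,\dots,q_n$ be monic $\alpha$-symmetric polynomials of degree $d$,
and let $c_1=0,c_2,\dots,c_n$ be real numbers with $|c_j|\le n\,d!$. Fix
$b>\pi$, and suppose that
\begin{enumerate}
\item[(i)] $|q_j(x)|\le(|x|+d)^d$ for all $j$ and all $x\in\CC$;
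\item[(ii)] for each compact subset $Z$ of the strip $|\im z|<b$ there is
  $\kappa>0$ such that, eventually, $|q_j(x)|\ge(\kappa|x|)^d$ for all $j$
  and all $x\ne0$ with $D/x\in Z$.
\end{enumerate}
Then
\begin{equation}\label{eq:P}
  P=\frac12\prod_{j=1}^n(q_j+c_j)
  +\frac12\prod_{j=1}^n\bigl(q_j+(-1)^dc_j\bigr)
\end{equation}
is monic and $\alpha$-symmetric, and it satisfies \textup{(A)} and
\textup{(B)}.
\end{lemma}

\begin{proof}
The polynomial $P$ is monic, is divisible by $q_1$, and satisfies
$P(-x)=(-1)^DP(x)$. Since
\[
  |q_j(x)\pm c_j|\le(|x|+d)^d+nd^d\le(|x|+d+d\sqrt n)^d,
\]
condition (A) holds with $\eta=(1+\sqrt n)/n$. If $D/x\in Z$, then (ii)
gives $|c_j/q_j(x)|\le n(C/n)^d$, where $C$ depends only on $Z$ and
$\kappa$. This is $O(1/n)$, so eventually no factor in \eqref{eq:P}
vanishes at $x$. That proves (B) when $d$ is even. When $d$ is odd we have
$d\ge3$, and the bound is $O(1/n^2)$. Both products are then
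$(1+O(1/n))\prod_jq_j(x)$, so again $P(x)\ne0$.
\end{proof}

The monic multiple of $p(x-\alpha)$ is
\begin{equation}\label{eq:q}
  q(x)=\sum_{j=0}^s\frac{h_j}{h(1)}\prod_y\Bigl(x+y+\frac s2-j\Bigr),
\end{equation}
where $y$ runs over $-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2$. As
$|y+\frac s2-j|\le d$, it satisfies (i).

Suppose that $s=O(n)$, and let $x=D/z$ with $z\ne0$ bounded. Then
$d/|x|=O(1/n)$. For $|\xi|\le s/2$ we therefore have
$\log(1+\frac{\xi}{x+y})=\frac\xi x(1+O(1/n))$. Summing over the $d$ values
of $y$ gives
\begin{equation}\label{eq:shift}
  \prod_y\frac{x+y+\xi}{x+y}=\exp\Bigl(\frac{\xi z}{n}+O(1/n)\Bigr),
\end{equation}
uniformly in $d$ and $\xi$. This estimate is the source of the threshold
$n\approx s$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If the theorem is false for some $\varepsilon$, then there is a sequence of
admissible pairs and partitions $\lambda\vdash n$, with $n\to\infty$ and
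$n\ge(1+\varepsilon)s$, for which $\widetilde H_\lambda$ is not
$\gamma$-positive. Take every $q_j$ equal to $q$, and let the $c_j$ be the
contents of $\lambda$ multiplied by $d!/h(1)$, listed so that $c_1=0$. By
\eqref{eq:hook}, the $\gamma$-coefficients of $\widetilde H_\lambda$ are
positive multiples of the numbers $\gamma_k(P)$, with $P$ as in
\eqref{eq:P}.

Fix $b$ with $\pi<b<(1+\varepsilon)\pi$, and let $z=D/x$ lie in a compact
subset of the strip $|\im z|<b$. For $|\xi|\le s/2$, the number $\xi z/n$
is bounded, and
\[
  |\im(\xi z/n)|\le\frac{b}{2(1+\varepsilon)}<\frac\pi2.
\]
So eventually all the numbers \eqref{eq:shift} have real part at least some
constant $\kappa\in(0,1)$. By \eqref{eq:q}, the quotient
$q(x)/\prod_y(x+y)$ is a convex combination of such numbers. Hence
\[
  |q(x)|\ge\kappa\prod_y|x+y|\ge(\kappa|x|/2)^d,
\]
and (ii) holds.

Let $\delta$ be the constant of Corollary \ref{cor:low}. Eventually,
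$\gamma_k(P)\ge0$ for $k\le\delta D$ by that corollary, and
$\gamma_k(P)>0$ for $k\ge\delta D$ by Lemma \ref{lem:contents} and Theorem
\ref{thm:criterion}. This is a contradiction.
\end{proof}

For Theorem \ref{thm:absolute} we split $p$ into pieces with small zeros.
For positive $\beta\in\frac12\ZZ$ and an integer $N\ge0$, let $f_{\beta,N}$
be the $\beta$-symmetric polynomial of degree $2\beta+N-1$ given by
\[
  \sum_{m\ge0}f_{\beta,N}(m+\beta)\,t^{m+\beta}
  =\frac{t^\beta(1+t)^N}{(1-t)^{2\beta+N}}.
\]
Its leading coefficient is $2^N/(2\beta+N-1)!$.

\begin{lemma}\label{lem:zeros}
Every zero of $f_{\beta,N}$ has modulus at most $2\beta+N-1$.
\end{lemma}

\begin{proof}
Applying $t\frac d{dt}$ to the defining series gives the recurrence
\[
  xf_{\beta,j}(x)=\Bigl(\beta+\frac j2\Bigr)f_{\beta,j+1}(x)
  -\frac j2f_{\beta,j-1}(x)
\]
of Meixner--Pollaczek type. Let $|x|>2\beta+N-1$. The zeros of
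$f_{\beta,0}$ are the points of $\beta+\ZZ$ in $(-\beta,\beta)$, so
$f_{\beta,0}(x)\ne0$. For $0\le j<N$ we have $|x|\ge\beta+j$, and the
recurrence yields $|f_{\beta,j+1}(x)|\ge|f_{\beta,j}(x)|$ by induction on
$j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:absolute}]
Write $h=\sum_lg_lt^l(1+t)^{s-2l}$, where $g_0=1$ and $g_l\ge0$. Then
\[
  p(x-\alpha)+c=\bigl(f_{\alpha,s}(x)+c\bigr)
  +\sum_{l\ge1}g_l\,f_{\alpha+l,s-2l}(x).
\]
Each $f_{\alpha+l,s-2l}$ is $\alpha$-symmetric of degree $d$. Substitute
this expression in every factor of \eqref{eq:hook}, and expand. We see that
the $\gamma$-vector of $\widetilde H_\lambda$ is a nonnegative combination
of the $\gamma$-vectors of polynomials $P$ of the form \eqref{eq:P}. In
these, each $q_j$ is the monic multiple of some $f_{\alpha+l,s-2l}$, and
$c_j$ is either zero or the $j$th content multiplied by $d!/2^s$.

Suppose that there are counterexamples with $n\to\infty$. By Corollary
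\ref{cor:low}, we obtain a sequence of such polynomials $P$ and indices
$k>\delta D$ with $\gamma_k(P)<0$. By Lemma \ref{lem:zeros}, all zeros of
the $q_j$ lie in the disc $|x|\le d$, and $d=D/n$. So (i) and (ii) of Lemma
\ref{lem:contents} hold, for any $b>\pi$. This contradicts Theorem
\ref{thm:criterion}.
\end{proof}

\section{Proof of the sharpness of the threshold}
\label{sec:sharp}

The obstruction already appears in the last $\gamma$-coefficient.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $\rho$ with $\max\{\frac13,1-\varepsilon\}<\rho<1$. For each $s$, put
$d=2s-1$ and choose an odd $n$, so that $n/s\to\rho$ as $s\to\infty$.
Define $q$ by \eqref{eq:q}, with
\[
  h=1+t^s\qquad\text{or}\qquad h=t+t^{s-1}.
\]
The second choice is not admissible, but in both cases $P=q^n$ is
$\alpha$-symmetric and satisfies (A) with $\eta=1/n$. By \eqref{eq:shift},
uniformly for $z$ near $\pi i$,
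\[
  Q(z)=\prod_y\Bigl(1+\frac{yz}{D}\Bigr)^{n}\cdot
  \Bigl(\cosh\frac{z}{2\rho}+o(1)\Bigr)^{n}.
\]
We have $yz/D=O(1/n)$, and $\cos(\pi/(2\rho))<0$ by the choice of $\rho$.
Thus $Q$ is flat at $\pi i$. At $z=\pi i$ the product over $y$ is positive,
as one sees by pairing $y$ with $-y$. The last parenthesis equals
$q(x)/\prod_y(x+y)$, which is real for imaginary $x$, so it is eventually
negative. Since $n$ is odd, $Q(\pi i)<0$. By Lemma \ref{lem:top}, the
coefficient $\gamma_k(q^n)$ with $N_k\in\{0,1\}$ is negative for all large
$s$.

It remains to realize the examples. Consider the simplex spanned by the
standard basis vectors of $\mathbb R^{2s}$, with respect to the lattice
$\ZZ^{2s}+\ZZ(\frac12,\dots,\frac12)$. It has dimension $2s-1$ and
$h^*$-polynomial $1+t^s$, so it is Gorenstein.

For algebras we use Stanley's construction \cite[Example 4.3]{Sta}. Let
$A=\CC[x_1,\dots,x_r]/(x_1,\dots,x_r)^s$, with $s\ge3$. The trivial
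extension of $A$ by its canonical module is a standard graded Artinian
Gorenstein algebra, with
\[
  h_0=h_s=1,\qquad
  h_j=\binom{r+j-1}{j}+\binom{r+s-j-1}{s-j}\quad(0<j<s).
\]
Adjoining $d+1$ variables gives a Gorenstein algebra with the admissible
pair $(h,d)$. Keep $s$, $d$ and $n$ fixed, and let $r\to\infty$. Then
$h(t)/h(1)\to\frac12(t+t^{s-1})$. The coefficients $\gamma_k(q^n)$ depend
continuously on $h/h(1)$, so the last one is negative for large $r$.
\end{proof}

\section{Concluding remarks and open problems}

\begin{remark}
In Theorem \ref{thm:main}, $\gamma$-positivity cannot be replaced by
log-concavity or real-rootedness, even for the whole Segre power; compare
\cite[Theorem 1.7]{BFJ}. Take $d=4$ and $h=1+11t^2+t^4$, so that $p(1)=5$
and $p(2)=26$. The first three coefficients of the $h$-polynomial of the
$n$th Segre power are $1$, $(1+o(1))5^n$ and $(1+o(1))26^n$. Hence
log-concavity fails for all large $n$.
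\end{remark}

The last $\gamma$-coefficient of $J_{16}(t)$ is $-583$ \cite[Table 3]{GZ},
so the constant in Theorem \ref{thm:absolute} is at least $9$. It would be
interesting to know whether Theorem \ref{thm:wang} describes the worst
case.

\begin{prob}
Does Theorem \ref{thm:absolute} hold with $n_0=9$?
\end{prob}

Our results determine the general threshold only up to an error $o(s)$.
Taking $n=s$ is not enough: for $d=3$ and $h=1+t^3$, the third Segre power
has $\gamma$-vector $(1,45,54,722,-168)$.

\begin{prob}
Is $(1-t)^{dn+1}\sum_mp(m)^nt^m$ $\gamma$-positive for every admissible
pair and every $n>s$?
\end{prob}

Finally, for even $d$ and $n$ as in Theorem \ref{thm:main}, the $k$th
$\gamma$-coefficients of the polynomials $H_\lambda$ are the multiplicities
in a genuine representation of $\Sym_n$. Our proof does not construct it.

\begin{prob}
Construct these representations from the algebra $R$, at least when $R$ is
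a polynomial ring.
\end{prob}

\end{document}
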